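\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Optimal One-Stage Group Testing in Hypergraphs of Subexponential Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hypergraph approach to group testing, the sets that may still be the set of defectives form a hypergraph $H=(V,E)$. Vorobyev's algorithm for 3 defectives makes this hypergraph sparse and then searches it in up to four more stages. We ask how sparse $H$ must be for a single stage to be as good as fully adaptive search. We measure sparsity by expansion, that is, by the edge density of shallow minors. Under any fixed polynomial bound on the expansion, $\log_2|E|+O(1)$ non-adaptive tests suffice. This covers planar graphs and every proper minor-closed class. Under any fixed subexponential bound, $\log_2|E|(1+o(1))$ tests suffice, and this fails for exponential bounds with base arbitrarily close to 1. We also show that for every fixed $s\ge3$ a non-adaptive search for exactly $s$ defectives among $t$ samples cannot be done with $s\log_2t(1+o(1))$ tests. For $3\le s\le10$ this was a conjecture.
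\end{abstract}

\section{Introduction}\label{sec::intro}

In group testing~\cite{dorfman} an unknown set of defective samples has to be identified. A test is a subset of the samples, and its outcome tells whether this subset contains a defective. We assume that outcomes are correct, allow no errors in the answer and count tests in the worst case.

Prior knowledge about the defectives can be recorded as a hypergraph $H=(V,E)$. Its vertices are the samples, and its hyperedges are the sets that may be the defective set. Let $N_1(H)$ be the minimal number of tests that identify the defective hyperedge if all tests are chosen in advance, and let $N_{ad}(H)$ be the same number for adaptive algorithms. Then
$$
N_1(H)\ge N_{ad}(H)\ge\log_2|E|.
$$
For the complete $s$-uniform hypergraph on $t$ vertices we write $N_1(t,s)$ and put $C_1(s)=\varlimsup_{t\to\infty}N_1(t,s)/\log_2t$.

Vorobyev~\cite{v2020} found 3 defectives with $3\log_2t(1+o(1))$ tests in five stages. His idea is that the first stage need not leave few candidates. It is enough that they form a sparse hypergraph. The four later stages exploit the sparsity: they find out which kind of hyperedge is defective, separate its vertices and locate them.

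This raises a question that we have not found in the literature. \emph{How sparse must a hypergraph be so that one stage is enough to search it with the optimal number of tests?} We answer it in terms of the expansion $f(r)$ of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{sparsity}. Informally, $f(r)$ bounds the edge density that can be created by contracting disjoint sets of radius $r$. For a fixed bound $f$ we prove the following.
\begin{itemize}
\item If $f$ is polynomial, then $N_1(H)\le\log_2|E|+O(1)$. This is the main result. In particular, adaptivity saves only a bounded number of tests in the search for a defective edge of a planar graph.
\item If $f$ is subexponential, then $N_1(H)=\log_2|E|(1+o(1))$.
\item There are exponential bounds $f$, with base arbitrarily close to 1, under which one stage can lose a constant factor. The 3-uniform examples satisfy the sparsity condition of~\cite{v2020}, so that condition alone does not permit an optimal one-stage search.
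\end{itemize}
We also treat the densest case and prove that $C_1(s)>s$ for all $s\ge3$.

\subsection{Related work}

The hypergraph of candidates was used to design multistage algorithms in~\cite{dvps2016,v2019,v2020}. In~\cite{v2019} it is searched in one stage, but there it has a bounded number of hyperedges.

Adaptive algorithms need no sparsity. Damaschke~\cite{damaschke} for graphs and Triesch~\cite{triesch} for hyperedges of bounded size proved that $N_{ad}(H)\le\log_2|E|+O(1)$; see also~\cite{v2022}.

For hyperedges of size at most $s$, Gonen, Langberg and Sprintson~\cite{gls} proved that $N_1(H)=O(s\log_2|E|)$. Their bound becomes $O(\log_2|E|)$ when all symmetric differences have size $\Omega(s)$. They also showed that computing $N_1(H)$ is NP-hard. De Bonis~\cite{debonis} gave further bounds for algorithms with few stages. These upper bounds lose at least a constant factor. The closest bound with an additive constant that we know is due to Bousquet et al.~\cite{bousquet}. In our language it concerns the case where the samples are the edges of a graph and the hyperedges are its stars, so that each sample lies in two hyperedges. Our results allow unbounded degrees. To our knowledge, even $N_1(H)=\log_2|E|(1+o(1))$ was not known for planar graphs.

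The inequality $C_1(s)>s$ was known for $s=2$~\cite{cs} and for $s\ge11$~\cite{dvps2014}. The remaining cases were conjectured in~\cite{dvps2014} and are listed as open in~\cite{v2020}.

\subsection{Our approach}

To waste no tests, every test should nearly halve every class of hyperedges that are not yet distinguished. Random tests with independent entries fail to do this, since a density that suits a star does not suit a matching.

For each test we switch off some vertices so that the rest of the hypergraph falls into light pieces, and we test a union of pieces. The rounding method of Beck and Fiala~\cite{bf} finds a union that nearly halves all classes at once. A hyperedge that is switched off completely learns nothing from the test, and we account for this by doubling its weight. The pieces come from a weighted separator lemma. It is in the spirit of~\cite{prs,dvorak} and ends with the standard ball growing argument~\cite{lr}; we prove the form that we need.

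This already gives the leading term. To get an additive constant, we give short labels to the hyperedges that are switched off for too long. A label has a bounded number of ones, so all labels together enlarge the bound on the classes only by a constant factor.

\subsection{Outline}

Section~\ref{sec::pre} contains the definitions and two general lemmas. In Section~\ref{sec::subexp} we treat subexponential expansion, where the method is simplest. The main result is proved in Section~\ref{sec::poly}, and the lower bounds in Section~\ref{sec::lower}. Section~\ref{sec::conclusion} lists open problems. All lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec::pre}

Hyperedges are distinct non-empty sets, every vertex lies in a hyperedge, and $n=|E|$. The binary entropy function is denoted by $h(x)$. The weight of a set is the sum of the weights of its elements. As in~\cite{v2020}, an $(s,k)$ configuration of size $L$ is a family of $L$ hyperedges of size $s$ whose pairwise intersections all equal one set of size $k$.

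\subsection{Expansion}

The \emph{shadow} of $H$ is the graph $G$ on $V$ in which two vertices are adjacent if they lie in a common hyperedge. A \emph{depth-$r$ minor} of $G$ is a simple graph whose vertices are disjoint subsets of $V$, called branch sets. Each branch set induces a connected subgraph of radius at most $r$, and two branch sets may be adjacent only if an edge of $G$ joins them.

\begin{definition}
Let $f:\{0,1,2,\ldots\}\to[1,\infty)$. A hypergraph has expansion at most $f$ if, for all $r$ and $p$, every depth-$r$ minor of its shadow with $p$ vertices has at most $f(r)p$ edges. The function $f$ is subexponential if $\log_2f(r)=o(r)$.
\end{definition}

For shadows from a proper minor-closed class one can take $f$ constant~\cite{sparsity}. Dvo\v{r}\'ak and Norin~\cite{dn} proved that one can take $f$ polynomial for every subgraph-closed class whose $p$-vertex graphs have balanced separators of size $O(p^{1-\delta})$, $\delta>0$. These facts only supply examples and are not used in the proofs.

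Until Section~\ref{sec::lower}, and in the Appendix, $H$ has expansion at most $f$. Put
$$
d=\lfloor2f(0)\rfloor,\qquad s=d+1,\qquad c_1=s(2^d+3).
$$
Every subgraph of $G$ has a vertex of degree at most $d$. Hence we can order $V$ so that each vertex has at most $d$ earlier neighbors. The last vertex of a hyperedge is called its \emph{leader}. Every hyperedge has at most $s$ vertices, and every vertex is the leader of at most $2^d$ hyperedges.

The first lemma shows that it is enough to distinguish the hyperedges up to a short list.

\begin{lemma}\label{lem::finish}
Suppose that for some set of $N$ tests every outcome vector is produced by at most $Q$ hyperedges. Then
$$
N_1(H)\le N+O(\log_2(2Q)),
$$
where the constant depends only on $f$.
\end{lemma}

\subsection{Schedules}

We number the tests by \emph{levels} $i=0,\ldots,N-1$. A \emph{schedule} consists of sets $O_0,\ldots,O_{N-1}\subseteq V$ and positive weight functions $u_0,\ldots,u_N$ on $E$ such that
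\begin{equation}\label{eq::u}
u_{i+1}(e)=
\begin{cases}
2u_i(e),&\text{if }e\subseteq O_i,\\
u_i(e),&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $e$ is \emph{idle} at level $i$. The components of $G-O_i$ are the \emph{pieces} of level $i$. A hyperedge is a clique in $G$, so a hyperedge that is not idle meets exactly one piece.

\begin{definition}\label{def::good}
A schedule is good if it has two properties.
\begin{enumerate}
\item $u_N(E)\le2^N$.
\item There are $\delta_i\ge0$ with $\sum_i\delta_i\le1$ such that, for every piece of level $i$, the hyperedges meeting it have total $u_i$-weight at most $\delta_i2^i$.
\end{enumerate}
\end{definition}

The tests are constructed in the order $N-1,\ldots,0$. This order belongs to the construction only; the tests are performed in parallel. An \emph{$i$-class} is a maximal set of hyperedges with the same outcomes at levels $i,\ldots,N-1$. The only $N$-class is $E$.

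\begin{lemma}\label{lem::halve}
Fix a good schedule. Suppose that before test $i$ is constructed we are given a set $F_i\subseteq V$, which may depend on the tests constructed so far, and that every hyperedge meets $F_i$ for at most $B$ levels $i$. Then test $i$ can be chosen as the union of $F_i$ and some pieces of level $i$, in such a way that
$$
u_i(Y)\le2^{B+1+i}
$$
for every $i$-class $Y$, $0\le i\le N$.
\end{lemma}

\section{Subexponential expansion}\label{sec::subexp}

\begin{theorem}\label{th::subexp}
Fix a subexponential function $f$. For hypergraphs of expansion at most $f$,
$$
N_1(H)=\log_2|E|(1+o(1)),\quad|E|\to\infty.
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::subexp}]
Each level of the schedule comes from the following lemma, in which
$$
K(r)=70r^2f(5r),\qquad\kappa(r)=30rK(r)^2.
$$

\begin{lemma}\label{lem::sep}
Let the hyperedges have weights in $[1,\rho]$ with sum $W$. Let $0<\eps\le1$, let $r\ge1$ be an integer, and suppose that
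$$
M:=\kappa(r)\rho/\eps^3\le2^{\eps r}.
$$
Then there is a set $O\subseteq V$ such that
\begin{enumerate}
\item the hyperedges contained in $O$ have total weight at most $c_1\eps W$;
\item for every component of $G-O$, the hyperedges meeting it have total weight at most $M$.
\end{enumerate}
\end{lemma}

The lemma needs an upper bound on the weights. We therefore use the following \emph{truncated procedure}, here and in the next section. Fix numbers $1=\rho_0=\rho_1\le\rho_2\le\ldots$, and put $w_0\equiv1$ and $O_0=V$. For $i=0,\ldots,N-1$ the set $O_i$ is chosen with the knowledge of $w_i$, and then
$$
w_{i+1}(e)=
\begin{cases}
\min(2w_i(e),\rho_{i+1}),&\text{if }e\subseteq O_i,\\
w_i(e),&\text{otherwise.}
\end{cases}
$$
Thus $1\le w_i(e)\le\rho_i$. At the end we put $u_N=w_N$ and define $u_{N-1},\ldots,u_0$ by~\eqref{eq::u}. Downward induction gives
\begin{equation}\label{eq::uw}
u_i(e)\le w_i(e).
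\end{equation}
Let $\tau=\tau(e)$ be the largest $j\le N$ such that $e\subseteq O_{j-1}$ and $2w_{j-1}(e)>\rho_j$. It exists, because $j=1$ qualifies. There is no truncation after $\tau$, so $u_\tau(e)=w_\tau(e)$, and
\begin{equation}\label{eq::tau}
w_\tau(e)=\rho_\tau,\qquad u_i(e)\ge2^{i-\tau}\rho_\tau\ \text{ for }i\le\tau.
\end{equation}

Now fix $0<\eps\le1/(4c_1)$ and put
$$
N=\left\lceil\frac{\log_2n}{1-2c_1\eps}\right\rceil,\qquad r=\lceil N/\eps\rceil.
$$
Let $Q$ be the least power of two with $Q\ge N\kappa(r)/\eps^3$. Since $f$ is subexponential, $\log_2Q=o(\log_2n)$. Run the truncated procedure with $\rho_i=\max(1,2^i/Q)$.

For $i<\log_2Q$ take $O_i=V$. At these levels there are no pieces, and all weights stay equal to 1. For $\log_2Q\le i<N$ take $O_i$ from Lemma~\ref{lem::sep} with the weights $w_i$. The lemma applies, since
$$
\kappa(r)\rho_i/\eps^3\le2^i/N\le2^{\eps r}.
$$
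By~\eqref{eq::uw}, property 2 of Definition~\ref{def::good} holds with $\delta_i=1/N$. Property 1 holds because
$$
w_N(E)\le n(1+c_1\eps)^N\le n2^{2c_1\eps N}\le2^N.
$$

Apply Lemma~\ref{lem::halve} with all $F_i$ empty and $B=0$. Every $0$-class has $u_0$-weight at most 2. By~\eqref{eq::tau} we have $u_0(e)\ge1/Q$, so every $0$-class has at most $2Q$ hyperedges. Lemma~\ref{lem::finish} gives $N_1(H)\le N+o(\log_2n)$. Since $\eps$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Polynomial expansion}\label{sec::poly}

\begin{theorem}\label{th::poly}
For every polynomial bound $f$ there is a constant $C$ such that every hypergraph of expansion at most $f$ satisfies
$$
N_1(H)\le\log_2|E|+C.
$$
\end{theorem}

\begin{remark}
The construction uses only greedy choices, breadth-first search, linear algebra and a search through $(\log_2n)^{O(1)}$ possible labels. So for fixed $f$ the tests can be found in deterministic polynomial time. The constant $C$ given by the proof is very large.
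\end{remark}

\begin{proof}[Proof of Theorem~\ref{th::poly}]
Choose a positive integer $A$ such that $\kappa(i^4)i^9\le i^{A-3}$ for all $i\ge2$, and put
$$
q=2A+4,\qquad B=s2^d(2q+1).
$$
Then choose an integer $k_0$ that is sufficiently large in terms of $A$ and $d$, and put $i_0=2^{k_0}$. None of these numbers depends on $H$. Let $N=\lceil\log_2n\rceil+1$. We may assume $N>i_0$, since otherwise $|V|$ is bounded and the vertices can be tested individually.

Run the truncated procedure with
$$
\rho_i=1\ \text{ for }i\le i_0,\qquad\rho_i=2^ii^{-A}\ \text{ for }i>i_0.
$$
As $i_0$ is large, this sequence is non-decreasing, and $\rho_i\le2^ii^{-A}$ for all $i\ge i_0$. For $i<i_0$ take $O_i=V$, so that $w_{i_0}\equiv1$. For $i\ge i_0$ take $O_i$ from Lemma~\ref{lem::sep} with the weights $w_i$, $\eps=i^{-3}$ and $r=i^4$. The lemma applies, because
\begin{equation}\label{eq::M}
M=\kappa(i^4)i^9\rho_i\le2^ii^{-3}\le2^{\eps r}.
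\end{equation}
For all $i$ we get
\begin{equation}\label{eq::W}
w_i(E)\le n\prod_{j\ge i_0}(1+c_1j^{-3})\le2n.
\end{equation}

Call a hyperedge \emph{ordinary} if $\tau(e)<2i_0$. Every other hyperedge has a \emph{type} $k\ge k_0$, defined by
$$
2^{k+1}\le\tau(e)<2^{k+2}.
$$
By~\eqref{eq::tau}, ordinary hyperedges have $u_0(e)\ge2^{-2i_0}$, so Lemma~\ref{lem::halve} will take care of them. The other hyperedges may have very small weight $u_0(e)$. For each of them we write two messages into the outcome vector: its type, and a label that separates it from hyperedges of the same type.

The type $k$ will be signaled at level $2^k$. To make the signal readable, we make all hyperedges of type at least $k$ idle at this level. Let $U_k$ be the union of these hyperedges. Put
$$
O'_i=
\begin{cases}
O_i\cup U_k,&\text{if }i=2^k,\ k\ge k_0,\\
O_i,&\text{otherwise.}
\end{cases}
$$
Let $u'_0=u_0$, and define $u'_1,\ldots,u'_N$ by~\eqref{eq::u} with the sets $O'_i$. Clearly $u'_i\ge u_i$.

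\begin{lemma}\label{lem::modified}
The schedule $(O'_i,u'_i)$ is good.
\end{lemma}

Let $I_k=\{2^k,\ldots,2^{k+1}-1\}$. For a hyperedge $e$ of type $k$ put
$$
T(e)=\{i\in I_k:e\not\subseteq O_i\}.
$$
The weight $w_i(e)$ starts from 1, grows only at levels with $e\subseteq O_i$, at most doubles there, and reaches $2^\tau\tau^{-A}$ at $i=\tau$. Hence $e\not\subseteq O_i$ for at most $A\log_2\tau$ levels $i<\tau$, and
\begin{equation}\label{eq::T}
|T(e)|\le A(k+2).
\end{equation}

We construct the tests by Lemma~\ref{lem::halve} for the schedule $(O'_i,u'_i)$. Every hyperedge $e$ of type $k$ will get a \emph{label} $\Lambda(e)\subseteq I_k$ of size $2q$. The leader of $e$ is put into $F_i$ for all $i\in\Lambda(e)\cup\{2^k\}$, and the sets $F_i$ contain nothing else. A vertex is the leader of at most $2^d$ hyperedges. So, whatever the labels are, every hyperedge meets $F_i$ for at most $B$ levels.

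The labels of type $k$ are chosen at the moment when the tests of levels $i\ge2^{k+1}$ have been constructed. They affect only the sets $F_i$ with $i\in I_k$.

\begin{lemma}\label{lem::labels}
The labels of type $k$ can be chosen so that any hyperedges $e,e'$ of type $k$ from the same $2^{k+1}$-class satisfy
\begin{enumerate}
\item $|\Lambda(e)\cap T(e')|<q$, including the case $e=e'$;
\item $|\Lambda(e)\cap\Lambda(e')|<q$ if $e\ne e'$.
\end{enumerate}
\end{lemma}

This completes the construction of $N$ tests. Let $Y$ be a $0$-class with outcome vector $(y_0,\ldots,y_{N-1})$. We bound $|Y|$ in three steps.

\begin{enumerate}
\item Since $u'_0(Y)\le2^{B+1}$, the class $Y$ contains at most $2^{B+1+2i_0}$ ordinary hyperedges.

\item At most $B$ types occur in $Y$. Indeed, let $e\in Y$ have the largest type, and let $k$ be any type that occurs in $Y$. The set $F_{2^k}$ contains the leaders of all hyperedges of type $k$, so $y_{2^k}=1$. But $e\subseteq U_k$, so $e$ meets no piece of level $2^k$. Therefore $e$ meets $F_{2^k}$, which is possible for at most $B$ values of $k$.

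\item Each type $k$ occurs at most $2^B$ times in $Y$. Fix $e'\in Y$ of type $k$, and let $\Omega$ be the set of levels $i$ at which $e'$ meets $F_i$. Then $|\Omega|\le B$, and every $i\in I_k$ with $y_i=1$ lies in $T(e')\cup\Omega$. For any $e\in Y$ of type $k$ we have $y_i=1$ on $\Lambda(e)$. So the first claim of Lemma~\ref{lem::labels} gives $|\Lambda(e)\cap\Omega|>q$. By the second claim, different hyperedges $e$ give different subsets $\Lambda(e)\cap\Omega$ of $\Omega$.
\end{enumerate}

Thus $|Y|\le2^{B+1+2i_0}+B2^B$, which depends only on $f$. Lemma~\ref{lem::finish} gives $N_1(H)\le N+O(1)$.
\end{proof}

\section{Lower bounds}\label{sec::lower}

We first show that the growth condition in Theorem~\ref{th::subexp} is sharp. The obstacle is a large star whose leaves also carry an expander.

\begin{theorem}\label{th::exp}
For every $s\ge2$ there is a constant $C$ with the following property. For every integer $\ell\ge1$ there are $c>0$ and $s$-uniform hypergraphs with arbitrarily many hyperedges and expansion at most $C(r+1)2^{r/\ell}$, for which
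$$
N_1(H)\ge(1+c)\log_2|E|.
$$
They have no $(s,k)$ configurations of size 5 with $1\le k\le s-2$.
\end{theorem}

\begin{remark}
For $s=3$ the last property implies the sparsity condition of~\cite{v2020}, which forbids large $(3,1)$ configurations. The theorem also shows that no specific error term $g(n)=o(\log_2n)$ works in Theorem~\ref{th::subexp} for all subexponential $f$. To see this, take for each $\ell$ one example with $n\ge\ell$ and $c\log_2n>g(n)$. For every $\ell_0$, all but finitely many of these examples have expansion at most $C(r+1)2^{r/\ell_0}$. Hence they have a common subexponential bound.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th::exp}]
There are $\eta_0>0$ and arbitrarily large cubic graphs in which every set $X_0$ of at most half of the vertices is left by at least $\eta_0|X_0|$ edges~\cite{hlw}. Take such a graph, replace every edge by a path of length $\ell$, and call the result $\Gamma$. Add a set $D$ of $s-1$ new vertices, and for each edge $uv$ of $\Gamma$ add its own set $P_{uv}$ of $s-2$ new vertices. The hyperedges of $H$ are
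$$
D\cup\{v\},\ v\in V(\Gamma),\qquad\{u,v\}\cup P_{uv},\ uv\in E(\Gamma).
$$
A vertex outside $D$ lies in at most 4 hyperedges, and every hyperedge that meets $D$ contains $D$. This proves the claim about configurations.

In $\Gamma$ at most $3\cdot2^{\lceil j/\ell\rceil}$ vertices are at distance $j$ from a given vertex. The sets $P_{uv}$ do not shorten distances. So a ball of radius $r+1$ in $G-D$, where $G$ is the shadow, has $O((r+1)2^{r/\ell})$ vertices, with a constant depending only on $s$. This bounds the degrees in any depth-$r$ minor of $G-D$. At most $s-1$ branch sets meet $D$, and the bound on the expansion follows.

Suppose that $b$ edges of $\Gamma$ leave a set $X\subseteq V(\Gamma)$. Let $X'$ be one of $X$ and its complement that contains at most half of the original vertices, and let $X_0$ be the set of original vertices in $X'$. Then $b\ge\eta_0|X_0|$. Each vertex of $X'$ lies on a path that has an end in $X_0$ or contains one of the $b$ edges. Hence
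\begin{equation}\label{eq::cut}
|X'|\le(\ell+1)(3/\eta_0+1)b.
\end{equation}

Choose an edge $uv$ of $\Gamma$ uniformly, and let $v$ be a uniformly chosen end of it. Put $e_1=D\cup\{v\}$ and $e_2=\{u,v\}\cup P_{uv}$. Since $n\le2|E(\Gamma)|$, both random hyperedges have entropy at least $\log_2n-2$.

Fix a test, and let $\alpha$ and $\beta$ be the probabilities that it is positive on $e_1$ and $e_2$. If the test meets $D$, then $h(\alpha)+h(\beta)\le1$. Otherwise let $X$ be its intersection with $V(\Gamma)$. Since $\min(\alpha,1-\alpha)\le3|X'|/(2|E(\Gamma)|)$, inequality~\eqref{eq::cut} gives
$$
\beta\ge\alpha+\frac{b}{2|E(\Gamma)|}\ge\alpha+\eta\min(\alpha,1-\alpha),
$$
where $\eta>0$ depends only on $\ell$. Such pairs $(\alpha,\beta)$ form a compact set that does not contain $(1/2,1/2)$. So in both cases $h(\alpha)+h(\beta)\le2-\eta'$ for some $\eta'=\eta'(\ell)>0$.

If $N$ tests distinguish all hyperedges, subadditivity of entropy gives $2\log_2n-4\le N(2-\eta')$. This proves the theorem.
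\end{proof}

We turn to complete hypergraphs.

\begin{theorem}\label{th::complete}
For every fixed $s\ge3$,
$$
C_1(s)\ge\varliminf_{t\to\infty}\frac{N_1(t,s)}{\log_2t}>s.
$$
\end{theorem}

The proof adapts the counting of own subsets used for cover-free families~\cite{dr,eff}. A related passage from exactly $2k$ defectives to $k$-disjunctive codes appears in~\cite{chenhwang}.

\begin{proof}[Proof of Theorem~\ref{th::complete}]
Suppose that for a sequence $t\to\infty$ there are $N\times t$ test matrices with $N=(s+o(1))\log_2t$ that distinguish all $s$-sets. Regard the columns as sets of rows. Keeping only the columns of the most frequent size $w$ changes $\log_2t$ by $o(N)$, so we assume that all columns have size $w$.

Let $p_i$ be the fraction of ones in row $i$. For a uniformly random $s$-set, test $i$ is negative with probability $(1-p_i)^s+o(1)$, uniformly in $i$. Hence
$$
N-o(N)=\log_2\binom ts\le\sum_ih\bigl((1-p_i)^s\bigr)+o(N).
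$$
So all but $o(N)$ rows have $p_i=p+o(1)$, where $p=1-2^{-1/s}$, and $w=(p+o(1))N$. Let $k=\lceil s/2\rceil$. After adding fewer than $k$ all-one rows we may assume that $w=ku$ for an integer $u$.

Call a set of $u$ rows \emph{rare} if it is contained in at most two columns. Call an ordered partition $(P_1,\ldots,P_k)$ of a column into $u$-sets \emph{covered} if none of $P_2,\ldots,P_k$ is rare.

Two different columns $x,x'$ cannot have covered partitions with the same first part. Otherwise each of the remaining $2(k-1)\le s-1$ parts lies in a column other than $x$ and $x'$. Extend these columns to a set $S$ of exactly $s-1$ columns that avoids $x$ and $x'$. Then the $s$-sets $S\cup\{x\}$ and $S\cup\{x'\}$ have the same outcome vector, a contradiction.

Choose a column $x$ and then its partition uniformly. Each pair $(x,P_j)$ is uniform on $t\binom wu$ possibilities. So $P_j$ is rare with probability at most $2\binom Nu/(t\binom wu)$, and the partition is covered with probability at most $\binom Nu/(t\binom wu)$. Therefore
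\begin{equation}\label{eq::own}
t\le(2k-1)\binom Nu\Big/\binom{ku}u.
\end{equation}

For $s=3,4$ we have $k=2$, and~\eqref{eq::own} gives $1/s\le h(p/2)-p$. The right-hand side is less than $0.273$ for $s=3$ and less than $0.242$ for $s=4$, a contradiction.

For $s\ge5$ we have $k\ge3$, and the ratio of binomial coefficients in~\eqref{eq::own} is at most $(N/(w-u))^u\le(3N/(2w))^u$. The function $x\log_2\frac3{2x}$ increases on $(0,1/2)$, and $p<(\ln2)/s$. Hence
$$
\frac1s\le\frac pk\log_2\frac3{2p}\le\frac1{ks}\ln\frac{3s}{2\ln2}\le\frac{\ln(4.4k)}{ks}<\frac1s,
$$
again a contradiction.
\end{proof}

\begin{remark}
Inequality~\eqref{eq::own} holds for every column size. Since $\max_x(h(x)-2x)=\log_2(5/4)$, it gives
$$
C_1(3)\ge1/\log_2(5/4)>3.106.
$$
\end{remark}

\section{Conclusion}\label{sec::conclusion}

One stage is optimal up to an additive constant under a polynomial bound on the expansion, and asymptotically optimal under a subexponential bound. Exponential bounds do not suffice. In particular, a multistage algorithm can be finished in one more stage, with a bounded loss, as soon as its hypergraph of candidates satisfies a fixed polynomial bound.

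Our threshold concerns the growth of $f$. It does not characterize the individual classes of hypergraphs for which one stage is optimal, and finding such a characterization is an open problem. We also do not know how fast $f$ may grow while the loss stays bounded, or what the best additive constant is for planar graphs.

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem::finish}]
Define a graph $G^*$ on $V$ with three kinds of edges. The second kind is the fraternal augmentation of~\cite{sparsity}.
\begin{enumerate}
\item The edges of $G$.
\item Pairs of earlier neighbors of a common vertex. We call this vertex a witness of the pair.
\item For any hyperedges $e,e'$ with the same outcome vector such that the leader $v$ of $e$ is not in $e'$, all pairs $vv'$ with $v'\in e'$.
\end{enumerate}
A set $U\subseteq V$ spans at most $d|U|$ edges of the first kind and at most $2^dQs|U|$ edges of the third kind.

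Suppose that $U$ spans $m$ edges of the second kind. A vertex is a witness of at most $d^2/2$ pairs, so we can select at least $2m/d^2$ of these edges with distinct witnesses. Let $U'$ be a uniformly random subset of $U$. With probability at least $1/8$, a selected edge has both ends in $U'$ and its witness outside $U'$. Contract each such witness into one end of its edge. This gives a depth-1 minor of $G$ on $|U'|$ vertices. Taking expectations, we get $m\le4d^2f(1)|U|$.

So every subgraph of $G^*$ has average degree $O(Q)$, and $G^*$ has a proper coloring with $\chi=O(Q)$ colors. Let $e\ne e'$ have the same outcome vector. If their leaders differ, then the later leader is not in the other hyperedge, and its color does not occur there. If their leaders coincide, then $e\cup e'$ is a clique in $G^*$. In both cases $e$ and $e'$ have different sets of colors.

There is a binary code with $\chi$ codewords and length $O(s^2\log_2(2\chi))$ in which no codeword is covered by the disjunctive sum of at most $s$ others~\cite{eff}. Give each vertex the codeword of its color. The resulting additional tests distinguish any two different sets of at most $s$ colors. If $Q$ is bounded, one may simply test each color class.
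\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::halve}]
We use the Beck--Fiala bound~\cite{bf} in the following form. If every column of a non-negative matrix $(a_{Y,P})$ has sum at most $\Delta$, then there are signs $x_P=\pm1$ with $|\sum_Pa_{Y,P}x_P|\le2\Delta$ for all $Y$.

For completeness we recall the argument. Start from $x=0$. Call a column floating if $|x_P|<1$, and call a row large if its sum over the floating columns exceeds $\Delta$. While there are floating columns, they outnumber the large rows. So we can move the floating coordinates, keeping $\sum_Pa_{Y,P}x_P=0$ in all large rows, until one more coordinate reaches $\pm1$. After a row stops being large, its value changes by at most $2\Delta$.

Let $b_i(e)$ be the number of levels $j\ge i$ with $e\cap F_j\ne\emptyset$, and put $\phi_i(e)=2^{-b_i(e)}u_i(e)$. We maintain the inequality
\begin{equation}\label{eq::inv}
\phi_i(Y)\le2^i\Bigl(1+\sum_{j\ge i}\delta_j\Bigr)
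\end{equation}
for all $i$-classes $Y$. It implies the lemma, since $b_i(e)\le B$. For $i=N$ it is property 1 of Definition~\ref{def::good}.

Suppose that~\eqref{eq::inv} holds for $i+1$ and that $F_i$ is given. Call a hyperedge passive if it is idle at level $i$ or meets $F_i$, and active otherwise. A passive hyperedge has $\phi_i(e)\le\phi_{i+1}(e)/2$. An active one has $\phi_i(e)=\phi_{i+1}(e)$, and test $i$ is positive on it exactly when its piece is included in the test.

For an $(i+1)$-class $Y$ and a piece $P$, let $a_{Y,P}$ be the $\phi_i$-weight of the active hyperedges of $Y$ that meet $P$. By property 2, the column sums are at most $\delta_i2^i$. Take signs as above, and include the pieces with $x_P=1$.

Each of the at most two $i$-classes inside $Y$ receives at most half of the active weight of $Y$ plus $\delta_i2^i$. Even together with all passive hyperedges of $Y$, its $\phi_i$-weight is at most $\phi_{i+1}(Y)/2+\delta_i2^i$. This gives~\eqref{eq::inv} for $i$.
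\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::sep}]
Give each vertex the total weight of the hyperedges that contain it. Vertex weights are at least 1, and their sum is $\widehat W\le sW$. Put
$$
m=\rho/\eps,\qquad K=K(r),\qquad m'=5rKm/\eps,
$$
so that $M=6Km'/\eps$.

Let $S_0$ be the set of vertices of weight greater than $m$. Then $|S_0|\le sW/m$, so the hyperedges with leaders in $S_0$ have total weight at most $2^d\rho|S_0|\le2^ds\eps W$.

We will delete from $G_0=G-S_0$ three sets $S_1,S_2,S_3$, each of weight at most $\eps\widehat W$, so that every remaining component has weight at most $M$. Then $O=S_0\cup S_1\cup S_2\cup S_3$ is the required set. Indeed, the hyperedges meeting a vertex set weigh at most as much as this set. This gives the second claim, and it bounds the weight of the hyperedges inside $O$ by $2^ds\eps W+3\eps\widehat W\le c_1\eps W$.

\emph{Clusters.} A cluster is a vertex set of $G_0$ with weight in $[m',2m']$ that induces a connected subgraph of radius at most $r$. Fix a maximal family $\mathcal C$ of disjoint clusters. Then $|\mathcal C|\le\widehat W/m'$. Every connected set of radius at most $r$ in $G_0$ that avoids all members of $\mathcal C$ has weight less than $m'$. Otherwise an initial segment of its breadth-first order would be a new cluster, as $m\le m'$.

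\emph{The set $S_1$.} Take a maximal family $\mathcal P$ of vertex-disjoint paths in $G_0$ with the following properties. Each path has length at most $4r$, its ends lie in two different members of $\mathcal C$, and no two paths join the same pair of members. For $\mathcal J\subseteq\mathcal C$ let $\mathcal P_{\mathcal J}$ be the set of paths that join two members of $\mathcal J$. We claim that
\begin{equation}\label{eq::paths}
|\mathcal P_{\mathcal J}|\le K|\mathcal J|.
\end{equation}

Select each member of $\mathcal J$ independently with probability $\theta=1/(4r+1)$. A path of $\mathcal P_{\mathcal J}$ survives if its two end clusters are selected and it meets no other selected cluster. This has probability at least
$$
\theta^2(1-\theta)^{4r-1}\ge\frac1{70r^2}.
$$
A surviving path has a subpath that joins its end clusters and whose interior avoids all selected clusters. Add this interior to one of the two clusters. The selected clusters become disjoint branch sets of radius at most $5r$, and the surviving paths give distinct edges between them. So at most $f(5r)|\mathcal J|$ paths survive. Taking expectations proves~\eqref{eq::paths}.

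Let $S_1$ be the union of the paths of $\mathcal P$. It has at most $5rK\widehat W/m'$ vertices, so its weight is at most $\eps\widehat W$.

\emph{The set $S_2$.} Let $G_1=G_0-S_1$. For $C\in\mathcal C$ let $D(C)$ be the set of vertices at distance at most $2r$ from $C\setminus S_1$ in $G_1$. Fix a vertex $v$ and let $\mathcal J=\{C:v\in D(C)\}$. Any two members of $\mathcal J$ are joined by a path of length at most $4r$ that avoids $S_1$. By the maximality of $\mathcal P$, they are also joined by a path of $\mathcal P$. Now~\eqref{eq::paths} gives $\binom{|\mathcal J|}2\le K|\mathcal J|$, so $|\mathcal J|\le3K$.

Thus the weights of the sets $D(C)$ sum to at most $3K\widehat W$. Let $S_2$ be the union of the clusters $C\in\mathcal C$ for which $D(C)$ has weight greater than $M$. The weight of $S_2$ is at most $2m'\cdot3K\widehat W/M=\eps\widehat W$.

Every ball of radius $r$ in $G_2=G_1-S_2$ has weight at most $M$. Indeed, if it meets some $C\in\mathcal C$, then $C$ was not deleted and the ball is contained in $D(C)$. Otherwise its weight is less than $m'\le M$.

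\emph{The set $S_3$.} Take a vertex of $G_2$ and the balls $B_0\subseteq\ldots\subseteq B_r$ around it. The weight of $B_0$ is at least 1, and the weight of $B_r$ is at most $M\le2^{\eps r}\le(1+\eps)^r$. So for some $j<r$ the set $B_{j+1}\setminus B_j$ weighs at most $\eps$ times as much as $B_j$. Put $B_{j+1}\setminus B_j$ into $S_3$, remove $B_{j+1}$, and repeat in the remaining graph, where balls can only become smaller.

The sets $B_j$ obtained in this way are disjoint, so $S_3$ has weight at most $\eps\widehat W$. They are the components of $G_2-S_3$, and each has weight at most $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::modified}]
The two schedules agree at levels $i<i_0$, where there are no pieces. Let $i\ge i_0$. The schedules differ at no more than $\log_2i$ levels below $i$, so by~\eqref{eq::uw}
\begin{equation}\label{eq::factor}
u'_i(e)\le i\,u_i(e)\le i\,w_i(e).
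\end{equation}
Every new piece is contained in an old one. Hence~\eqref{eq::M} and~\eqref{eq::factor} give property 2 of Definition~\ref{def::good}, with $\delta_i=i^{-2}$ for $i\ge i_0$ and $\delta_i=0$ otherwise.

It remains to check property 1. By~\eqref{eq::tau} and~\eqref{eq::W}, at most $2n/\rho_j$ hyperedges have $\tau(e)=j$. As $k_0$ is large, for every $k\ge k_0$ we get
$$
|U_k|\le2sn\sum_{j\ge2^{k+1}}j^A2^{-j}\le n2^{-2^k}.
$$

The difference $u'_{i+1}(E)-u'_i(E)$ is the $u'_i$-weight of the hyperedges inside $O'_i$. Those inside $O_i$ have $w_i$-weight at most $2c_1ni^{-3}$, by Lemma~\ref{lem::sep} and~\eqref{eq::W}. The others exist only for $i=2^k$, and each of them meets an old piece that contains a vertex of $U_k$. By~\eqref{eq::M} their $w_i$-weight is at most $|U_k|2^ii^{-3}\le ni^{-3}$. Since $u'_{i_0}(E)\le n$, inequality~\eqref{eq::factor} gives
$$
u'_N(E)\le n+(2c_1+1)n\sum_{i\ge i_0}i^{-2}\le2n\le2^N,
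$$
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::labels}]
Let $i=2^{k+1}$ and fix an $i$-class. By Lemma~\ref{lem::halve} its $u'_i$-weight is at most $2^{B+1+i}$. By~\eqref{eq::tau}, a hyperedge of type $k$ has
$$
u'_i(e)\ge2^i\tau(e)^{-A}\ge2^{i-A(k+2)}.
$$
So the class contains at most $2^{B+1+A(k+2)}\le2^{(A+1)k}$ hyperedges of type $k$. Here and below we use that $k\ge k_0$ is large.

We label these hyperedges one by one. A new label must have fewer than $q$ common elements with each set $T(e')$ of the class and with each earlier label of the class. There are at most $2^{(A+1)k+1}$ such sets. By~\eqref{eq::T}, each has size at most $\max(A(k+2),2q)\le2^{k/2}$.

Since $|I_k|=2^k$, a uniformly random $2q$-subset of $I_k$ has at least $q$ common elements with one such set with probability at most
$$
\binom{2q}q2^{-kq/2}\le4^q2^{-(A+2)k}.
$$
So it violates some condition with probability at most $2^{2q+1-k}<1$, and a suitable label exists.
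\end{proof}

\end{document}
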